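# Two extra factors close the duality gap in low-rank approximation of a correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Wu showed that the Lagrange multiplier method finds the best rank-$n$ approximation to a correlation matrix when a certain eigenvalue at the optimal multiplier is simple. Otherwise a duality gap can occur. We prove, with no assumption on multiplicities, that two extra factors always close this gap: some correlation matrix of rank at most $n+2$ has squared error no larger than the Lagrangian lower bound for rank $n$. Every local minimizer of an explicit regularized problem yields such a matrix. Over the complex field one extra factor suffices, which is best possible for every $n$. Over the real field one extra factor suffices when the eigenvalue has multiplicity at most three; whether it always suffices is left open.

*Keywords:* Correlation matrix; Low-rank approximation; Lagrange multiplier; Duality gap; Multiple eigenvalues

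## 1. Introduction

An interest-rate model driven by $n$ random factors can only produce correlation matrices of rank at most $n$. Calibrating it to an observed correlation matrix $C$ of order $N$ therefore requires the nearest correlation matrix of that rank. Let $p_n$ be the least squared error in the Frobenius norm. Zhang and Wu [15] attached multipliers $d$ to the diagonal constraints and obtained a convex problem, whose value is a lower bound $q_n\le p_n$. Their main theorem [15, Theorem 4.4] states that the bound is attained if the $n$th eigenvalue of $C+\operatorname{diag}(d^*)$ is simple at an optimal $d^*$. This hypothesis cannot be dropped, and our subject is what survives without it.

Later algorithms include those of Grubišić and Pietersz [6], Gao and Sun [5], and Li and Qi [11]. For a multiple eigenvalue, the closest result we know is due to Grussler, Rantzer and Giselsson [7, Theorem 2]. It gives $p_{n+s}\le q_n$, where $s$ counts the eigenvalues after the $n$th that are equal to it. The extreme-point bound of Tantipongpipat et al. [13, Theorem 1.8] allows one to replace $s$ by at most $\sqrt{2N}$. Both arguments use solutions of a convex relaxation, whose rank can really exceed $n$ by a number of order $\sqrt N$. Extra dimensions are also known to remove spurious local minima in distance geometry [3,4,14], but those theorems assume that the data can be fitted exactly.

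We show that the number of extra factors need not depend on $s$, $n$ or $N$. For every positive semi-definite $C$ with positive diagonal,
$$p_{n+2}\le q_n\le p_n\quad\text{over }\mathbb R,\qquad p_{n+1}\le q_n\le p_n\quad\text{over }\mathbb C .$$
The complex statement is optimal. In the real case the optimal number of extra factors is one or two, and we do not determine which. The idea is to minimize the average of the squared error and its convex relaxation. This average cancels the troublesome term in the second-order optimality condition, and the multiplier of any local minimizer then certifies the bound.

Section 2 collects the facts we need about the multiplier problem. Section 3 introduces the regularized problem and derives its optimality conditions. Section 4 proves the main theorem, a real one-factor theorem under a multiplicity condition, and an extension to prescribed diagonal blocks. Section 5 gives examples, and Section 6 concludes.

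*Notation.* The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, with $\beta=1$ or $2$ respectively, and
$$c=2/\beta .$$
We write $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. The relation $X\ge0$ means that $X$ is positive semi-definite. Eigenvalues $\lambda_j(\cdot)$ are in non-increasing order, and $t_+=\max(t,0)$. For $d\in\mathbb R^N$ we put $D=\operatorname{diag}(d)$ and $\lambda_j(d)=\lambda_j(C+D)$. Throughout, $1\le n<N$ and $C\ge0$ has positive diagonal. This covers correlation matrices, also with the diagonal weights of [15].

## 2. Background of the min–max problem

Let $\mathscr P_n$ be the set of positive semi-definite matrices in $\mathbb F^{N\times N}$ of rank at most $n$, and let
$$p_n=\min\{\|C-X\|_F^2:\ X\in\mathscr P_n,\ \operatorname{diag}(X)=\operatorname{diag}(C)\}.$$
The Lagrange function of [15] is
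$$L(X,d)=-\|C-X\|_F^2-2d^{\mathrm T}\operatorname{diag}(C-X)=-\|C+D-X\|_F^2+\|D\|_F^2. \tag{1}$$
We define
$$V_n(d)=\max_{X\in\mathscr P_n}L(X,d),\qquad q_n=-\min_dV_n(d),$$
so that $q_n\le p_n$. The maximizers are the matrices $\sum_{j\le n}\lambda_j(d)_+u_ju_j^*$, where $(u_j)$ is any ordered orthonormal eigenbasis of $C+D$. In particular,
$$-V_n(d)=\sum_{j>n}\lambda_j(d)^2-\|D\|_F^2\qquad\text{if }C+D\ge0. \tag{2}$$
The convex function $V_n$ attains its minimum, because $V_n(d)\ge(\max_id_i)_+^2-2\sum_id_iC_{ii}-\|C\|_F^2$ and the right side tends to infinity with $d$.

The following lemma adapts the argument of [15, Theorem 4.5].

**Lemma 2.1.** *Let $X\ge0$ have the same diagonal as $C$, and let $F=C+D-X$. If $FX=XF\ge0$, then $F\ge0$, and hence $C+D\ge0$.*

**Proof.** Suppose that the least eigenvalue $\nu$ of $F$ is negative. Every corresponding unit eigenvector $x$ satisfies $0\le x^*XFx=\nu\,x^*Xx$, so $x^*Xx=0$. Let $d_i$ be the least entry of $d$. Since $\operatorname{diag}(F)=d$,
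$$\nu=x^*Cx+x^*Dx\ge d_i=F_{ii}\ge\nu .$$
Thus the coordinate vector $e_i$ is also an eigenvector for $\nu$. It follows that $C_{ii}=X_{ii}=0$, a contradiction. □

**Lemma 2.2.** *Let $d^*$ minimize $V_n$, and put $A=C+D^*$ and $\tau=\lambda_n(A)$. Let $A_1$ be the spectral part of $A$ for the $r$ eigenvalues larger than $\tau$, and let $\Pi$ be the projector onto the eigenspace of $\tau$. Then $A\ge0$, and there is a matrix $P$ with*
$$0\le P\le\Pi,\qquad \operatorname{tr}P=n-r,\qquad \operatorname{diag}(A_1+\tau P)=\operatorname{diag}(C). \tag{3}$$

**Proof.** For $d$ near $d^*$, the maximum defining $V_n$ can be restricted to a compact set. The subdifferential of $V_n$ at $d^*$ is therefore the convex hull of the vectors $2\operatorname{diag}(X-C)$ over the maximizers $X$ [9, Section VI.4.4]. It contains zero, so some convex combination $X$ of maximizers has the diagonal of $C$.

This $X$ commutes with $A$ and lies between $0$ and the positive part of $A$. Hence $(A-X)X\ge0$, and Lemma 2.1 gives $A\ge0$. Each maximizer thus has the form $A_1+\tau Q$ with a projector $Q\le\Pi$ of rank $n-r$, and averaging gives (3). □

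In [15] the inner maximum runs over all real matrices of rank at most $n$. The resulting function is at least $V_n$, and equals $V_n$ when $C+D\ge0$. By Lemma 2.2 the two functions have the same minimum and the same minimizers. So our $q_n$ is exactly the bound of [15].

Let $s$ be the number of indices $j>n$ with $\lambda_j(d^*)=\lambda_n(d^*)$. The matrix $A_1+\tau P$ has rank at most $n+s$, and concavity of $L(\cdot,d^*)$ gives
$$p_{n+s}\le q_n. \tag{4}$$
This is the bound that follows from [7]. The case $s=0$ contains the theorem of Zhang and Wu.

## 3. Regularized approximation with extra factors

For $t,\lambda\ge0$ let $\phi_t(\lambda)=t^2-(t-\lambda)_+^2$. This function is non-decreasing in $\lambda$, and $0\le\phi_t(\lambda)\le\min(t^2,2t\lambda)$. For $Y\ge0$ define
$$\Phi_n(Y)=\max_{t\ge0}\Big(\sum_j\phi_t(\lambda_j(Y))-nt^2\Big). \tag{5}$$
The sum $\|C-Y\|_F^2+\Phi_n(Y)$ is the convex envelope studied in [7], which comes from the $k$-support norm [1]. We need only the following elementary properties.

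For $t>0$, the derivative of the expression in (5) is
$$2t\Big(\sum_j\min(1,\lambda_j(Y)/t)-n\Big).$$
The factor in parentheses decreases from $\operatorname{rank}(Y)-n$ to $-n$. Hence $\Phi_n(Y)=0$ if $\operatorname{rank}(Y)\le n$. Otherwise the maximum is attained at the unique $\tau>0$ with
$$\sum_j\min(\tau,\lambda_j(Y))=n\tau. \tag{6}$$
In that case split $Y=Y_1+Z$ spectrally, with $Y_1$ carrying the $r$ eigenvalues that are at least $\tau$. By (6), $r\le n$, so $Z\ne0$. Eqs. (5) and (6) then give
$$r<n,\qquad \operatorname{tr}Z=(n-r)\tau,\qquad \|Z\|_2<\tau,\qquad \Phi_n(Y)=\frac{(\operatorname{tr}Z)^2}{n-r}-\|Z\|_F^2. \tag{7}$$

The function $\Phi_n$ is not twice differentiable, so we work with upper bounds for it.

**Lemma 3.1.**

(1) *Let $Y_1,Z\ge0$ be any matrices with $\operatorname{rank}(Y_1)\le r<n$ and $\operatorname{tr}Z\ge(n-r)\|Z\|_2$. Then*
$$\Phi_n(Y_1+Z)\le\frac{(\operatorname{tr}Z)^2}{n-r}-\|Z\|_F^2 .$$

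(2) *For every $Y\ge0$,*
$$\Phi_n(Y)\le2\Big(\sum_{j\ge n}\lambda_j(Y)\Big)\Big(\sum_{j>n}\lambda_j(Y)\Big).$$

**Proof.** (1) Weyl's inequality gives $\lambda_{j+r}(Y_1+Z)\le\lambda_j(Z)$. Bounding the first $r$ terms of (5) by $t^2$, we obtain $\Phi_n(Y_1+Z)\le\Phi_{n-r}(Z)$. We may assume $Z\ne0$. The number $t=\operatorname{tr}Z/(n-r)$ is at least $\|Z\|_2$, so it annuls the derivative above for $\Phi_{n-r}(Z)$ and is a maximizer. Substituting it gives the stated value.

(2) We may assume $\operatorname{rank}(Y)>n$. By (6), $\tau\le\sum_{j\ge n}\lambda_j(Y)$. By (5), $\Phi_n(Y)\le\sum_{j>n}\phi_\tau(\lambda_j(Y))\le2\tau\sum_{j>n}\lambda_j(Y)$. □

Our regularized problem is
$$\begin{aligned}&\min_W\ G(W)=\|C-WW^*\|_F^2+\tfrac12\Phi_n(WW^*),\\&\text{s.t.}\quad W\in\mathbb F^{N\times(n+c)},\quad \operatorname{diag}(WW^*)=\operatorname{diag}(C).\end{aligned} \tag{8}$$
The feasible set is a product of spheres and $G$ is continuous, so a minimizer exists. The problem is invariant under multiplication of $W$ on the right by a unitary matrix. We may therefore assume that the columns of $W$ are orthogonal, with non-increasing norms.

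If $Y=WW^*$ has rank larger than $n$, we write $W=[W_1,W_2]$, where $W_1$ has $r$ columns. Then $Y_1=W_1W_1^*$ and $Z=W_2W_2^*$ are as in (7). The matrix $\Lambda=W_2^*W_2$ is diagonal, with entries smaller than $\tau$.

**Theorem 3.1.** *Let $W$ be a local minimizer of (8) with $\operatorname{rank}(W)>n$, written as above. Then there is $d\in\mathbb R^N$ such that $F=C+D-Y$ satisfies*
$$F\ge0,\qquad FW_1=0,\qquad FW_2=\tfrac12W_2(\tau I-\Lambda). \tag{9}$$
*Moreover, for every $H$ of the same size as $W_2$ with $\operatorname{Re}\operatorname{diag}(HW_2^*)=0$,*
$$\langle F,HH^*\rangle\le\tfrac12\operatorname{tr}\big(H(\tau I+\Lambda)H^*\big). \tag{10}$$

**Proof.** The strict inequality $\operatorname{tr}Z>(n-r)\|Z\|_2$ persists under small changes of $W_2$. By Lemma 3.1(1) and (7), the polynomial
$$\widetilde G(W)=\|C-WW^*\|_F^2+\frac12\left(\frac{\|W_2\|_F^4}{n-r}-\|W_2W_2^*\|_F^2\right)$$
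majorizes $G$ near the given point and agrees with $G$ there. So the point is also a constrained local minimizer of $\widetilde G$.

The rows of $W$ are nonzero, so the constraint gradients are independent. Hence there is a multiplier $d$ for which the Lagrangian has zero gradient and a Hessian that is non-negative on the tangent space. By (1), the Lagrangian is, up to a constant, $\widetilde G$ with $C$ replaced by $C+D$. Its partial gradients are
$$-4FW_1\qquad\text{and}\qquad-4FW_2+2\tau W_2-2W_2\Lambda .$$
This proves the two equations in (9). They give $FY=\frac12W_2(\tau I-\Lambda)W_2^*\ge0$, and so $F\ge0$ by Lemma 2.1.

The direction $[0,H]$ is tangent to the feasible set. Put $\Delta=HW_2^*+W_2H^*$, which has trace zero. Replacing $W_2$ by $W_2+tH$ changes $Z$ into $Z+t\Delta+t^2HH^*$. The coefficient of $t^2$ in the Lagrangian is therefore
$$\tfrac12\|\Delta\|_F^2-2\langle F,HH^*\rangle+\tau\|H\|_F^2-\|W_2^*H\|_F^2\ \ge0. \tag{11}$$
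On the other hand,
$$\tfrac12\|\Delta\|_F^2=\operatorname{tr}(H\Lambda H^*)+\operatorname{Re}\operatorname{tr}\big((W_2^*H)^2\big)\le\operatorname{tr}(H\Lambda H^*)+\|W_2^*H\|_F^2 .$$
Inserting this in (11) gives (10). □

**Remark.** The weight $\frac12$ in (8) is what makes the two terms $\|W_2^*H\|_F^2$ cancel. As a result, the right side of (10) does not couple different rows of $H$.

## 4. Analysis of the duality gap

We first turn (10) into a bound on the spectrum of $F$. Behind the next lemma are tangent projections of rank-one directions, as used for linear objectives by Mei et al. [12]. Passing to the adjoint is close to the dual view of second-order conditions in [3].

**Lemma 4.1.** *Let $F\ge0$, let $B\in\mathbb F^{N\times m}$, and let $\Theta$ be a positive diagonal matrix of order $m$. Suppose that $\langle F,HH^*\rangle\le\operatorname{tr}(H\Theta H^*)$ whenever $\operatorname{Re}\operatorname{diag}(HB^*)=0$. Then*
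$$(m-c/2)\,\|F\|_2\le\operatorname{tr}\Theta .$$

**Proof.** We may assume $\mu=\|F\|_2>0$. Let $v$ be a unit eigenvector for $\mu$, so that $F\ge\mu vv^*$. We regard all matrix spaces as real inner product spaces.

Put $K=H\Theta^{1/2}$ and $\widetilde B=B\Theta^{-1/2}$. The condition on $H$ says that $K$ is orthogonal to
$$\mathscr N=\{S\widetilde B:\ S\text{ real diagonal}\},$$
and the hypothesis gives $\mu\|v^*K\Theta^{-1/2}\|_F^2\le\|K\|_F^2$ for all such $K$.

Let $Q$ be the orthogonal projector onto $\mathscr N$, and let $T(K)=v^*K$. The adjoint of $T$ maps a row vector $\xi$ to $v\xi$, so $TT^*=I$. Let $\Theta$ act on row vectors by right multiplication. We have shown that $\Theta^{-1/2}T(I-Q)$ has squared norm at most $1/\mu$. The same holds for its adjoint, which means that
$$I-TQT^*\le\Theta/\mu$$
on $\mathbb F^{1\times m}$. This space has real dimension $\beta m$. Taking traces, we get
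$$\beta m-\sum_E\|v^*E\|_F^2\le\beta\operatorname{tr}\Theta/\mu, \tag{12}$$
where $E$ runs over an orthonormal basis of $\mathscr N$.

One such basis consists of the matrices $e_ib_i/\|b_i\|_2$, where $b_i$ is a nonzero row of $\widetilde B$. The sum in (12) is thus at most $\sum_i|v_i|^2=1=\beta c/2$, which proves the lemma. □

Here is our main result.

**Theorem 4.1.** *Let $C\ge0$ have positive diagonal, let $W$ be any local minimizer of (8), and let $Y=WW^*$. Then there is $d$ with $C+D\ge0$ such that*
$$\|C-Y\|_F^2\le-V_n(d). \tag{13}$$
*Consequently*
$$p_{n+c}\le q_n\le p_n,$$
*with $c=2$ over $\mathbb R$ and $c=1$ over $\mathbb C$.*

**Proof.** Write $A=C+D$. By (1) and (2), it suffices to find $d$ with $A\ge0$ and
$$\sum_{j\le n}\lambda_j(A)^2\le\|A\|_F^2-\|A-Y\|_F^2. \tag{14}$$

*Case 1: $\operatorname{rank}(Y)>n$.* Take $d$ and $F$ from Theorem 3.1, so that $A=Y+F\ge0$. Apply Lemma 4.1 with
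$$B=W_2,\qquad m=n-r+c,\qquad\Theta=\tfrac12(\tau I+\Lambda).$$
By (7), $\operatorname{tr}\Theta=\frac\tau2(m+n-r)=\tau(m-c/2)$. Therefore $\|F\|_2\le\tau$.

Now (9) determines the position of the spectrum of $A$. On the range of $W_1$, $A$ agrees with $Y_1$. A nonzero column of $W_2$ with squared norm $\lambda$ is an eigenvector of $A$ with eigenvalue $(\tau+\lambda)/2<\tau$. On the kernel of $Y$, $A$ agrees with $F$. So all eigenvalues of $A$ other than the $r$ nonzero ones of $Y_1$ lie in $[0,\tau]$, and
$$\sum_{j\le n}\lambda_j(A)^2\le\|Y_1\|_F^2+(n-r)\tau^2 .$$
By (9) and (7), the right side of (14) equals
$$\|Y\|_F^2+2\langle F,Y\rangle=\|Y_1\|_F^2+\|Z\|_F^2+\tau\operatorname{tr}Z-\|Z\|_F^2=\|Y_1\|_F^2+(n-r)\tau^2 .$$
This proves (14).

*Case 2: $\operatorname{rank}(Y)\le n$.* We follow the usual treatment of rank-deficient factors [10]. Write $W=[W_1,0]$, where now $W_1$ has $n$ columns. The penalty vanishes on all matrices of this form. Hence the first-order condition in $W_1$ gives a multiplier $d$ with $FY=0$, where $F=C+D-Y$. By Lemma 2.1, $F\ge0$ and $A\ge0$.

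Let $v$ be a unit eigenvector of $F$ for $\mu=\|F\|_2$. For small $t$, consider the feasible matrix with columns $\Gamma(t)W_1$, then $tv$, then $c-1$ zero columns, where
$$\Gamma(t)=\operatorname{diag}\big((1-t^2|v_i|^2/C_{ii})^{1/2}\big).$$
It gives $Y(t)=\Gamma(t)Y\Gamma(t)^*+t^2vv^*=Y+O(t^2)$. Since $F\ge0$ and $\langle F,Y\rangle=0$,
$$\|C-Y(t)\|_F^2-\|C-Y\|_F^2=\|Y(t)-Y\|_F^2-2\langle F,Y(t)\rangle\le-2\mu t^2+O(t^4).$$
Weyl's inequality gives $\sum_{j>n}\lambda_j(Y(t))\le t^2$. By Lemma 3.1(2),
$$\tfrac12\Phi_n(Y(t))\le\lambda_n(Y)t^2+o(t^2).$$
Local minimality now forces $2\mu\le\lambda_n(Y)$. The $n$ largest eigenvalues of $A=Y+F$ are therefore those of $Y$, and both sides of (14) equal $\|Y\|_F^2$.

Finally, (8) has a minimizer, and for it $p_{n+c}\le\|C-Y\|_F^2\le-V_n(d)\le q_n$. □

Together with (4), the theorem gives
$$p_{\,n+\min(s,c)}\le q_n\le p_n ,$$
which extends [15, Theorem 4.4] to every multiplicity. It also bounds the gap when no factor is added.

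**Corollary 4.1.** *For $c<k<N$,*
$$0\le p_k-q_k\le\min\Big\{q_{k-c}-q_k,\ \frac{c\,(\operatorname{tr}C)^2}{(k-c)^2}\Big\}.$$

**Proof.** Apply Theorem 4.1 with $n=k-c$. The first bound is immediate. In its proof, the eigenvalues $\lambda_j(A)$ with $j>n$ are at most $\tau$ in Case 1 and at most $\lambda_n(Y)$ in Case 2. Both numbers are at most $\operatorname{tr}C/n$. By (2) and (13),
$$q_k\ge-V_k(d)\ge-V_n(d)-c(\operatorname{tr}C/n)^2\ge p_k-c(\operatorname{tr}C/n)^2 .\qquad\square$$

Next we show that one extra factor suffices over $\mathbb R$ when the repeated eigenvalue begins at position $n$, however large its multiplicity. The proof rounds to the plane with Gaussian vectors, as in [2,8]. The additional ingredient is a term-by-term comparison of two power series.

**Theorem 4.2.** *Let $\mathbb F=\mathbb R$ and let $d^*$ minimize $V_n$. If $n=1$ or $\lambda_{n-1}(d^*)>\lambda_n(d^*)$, then $p_{n+1}\le q_n$. The same conclusion holds if $\lambda_n(d^*)$ has multiplicity at most three.*

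**Proof.** Use the notation of Lemma 2.2. The multiplicity is $(n-r)+s$. If it is at most three, then either $s\le1$ and (4) applies, or $n-r=1$. So it suffices to prove the first assertion, in which $r=n-1$ and $\operatorname{tr}P=1$.

Write $P_{ij}=\sqrt{\alpha_i\alpha_j}\,\rho_{ij}$, where $\alpha_i=P_{ii}$ and $\rho_{ij}=x_i^{\mathrm T}x_j$ for real unit vectors $x_i$. Let $g$ be a standard complex Gaussian vector, and put
$$\zeta_i=\frac{g^{\mathrm T}x_i}{|g^{\mathrm T}x_i|},\qquad Z_{ij}=\sqrt{\alpha_i\alpha_j}\operatorname{Re}(\zeta_i\bar\zeta_j).$$
Then $Z$ is real and positive semi-definite, has rank at most two, and has the diagonal of $P$. By Appendix A,
$$\mathbb E\,\zeta_i\bar\zeta_j=\sum_{m\ge0}\gamma_m\rho_{ij}^{2m+1},\qquad \mathbb E\,(\zeta_i\bar\zeta_j)^2=\sum_{m\ge1}\frac{\rho_{ij}^{2m}}{m(m+1)}, \tag{15}$$
where $\gamma_m>0$, $\sum_m\gamma_m=1$, and $\gamma_m\le1/(4m(m+1))$ for $m\ge1$.

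Let $\sigma_m=\sum_{i,j}\alpha_i\alpha_j\rho_{ij}^{2m}$, so that $\sigma_0=1$ and $\sigma_m\le1$. Since $(\operatorname{Re}\zeta)^2=(1+\operatorname{Re}\zeta^2)/2$ for $|\zeta|=1$,
$$\mathbb E\|Z\|_F^2=1-\frac12\sum_{m\ge1}\frac{1-\sigma_m}{m(m+1)}. \tag{16}$$

Fix $m$ and put $y=\sum_j\alpha_jx_j^{\otimes2m}$, so that $\|y\|_2^2=\sigma_m$. Let $B_m$ and $B_m'$ have rows $\sqrt{\alpha_i}\,x_i\otimes x_i^{\otimes2m}$ and $\sqrt{\alpha_i}\,x_i\otimes y$ respectively. The columns of $B_m'$ lie in the range of $P$, so $\Pi B_m'=B_m'$. Hence
$$\|\Pi B_m\|_F^2\ge2\langle B_m,B_m'\rangle-\|B_m'\|_F^2=\sigma_m .$$
By (15), $\mathbb EZ=\sum_m\gamma_mB_mB_m^{\mathrm T}$, and so
$$\mathbb E\langle\Pi,Z\rangle\ge1-\sum_{m\ge1}\gamma_m(1-\sigma_m)\ge1-\frac14\sum_{m\ge1}\frac{1-\sigma_m}{m(m+1)}. \tag{17}$$

By (16) and (17), some outcome satisfies $\|Z\|_F^2-2\langle\Pi,Z\rangle\le-1$. The matrix $Y=A_1+\tau Z$ has rank at most $n+1$ and the diagonal of $C$. Since $A-A_1\ge\tau\Pi$,
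$$\|A-Y\|_F^2\le\|A-A_1\|_F^2+\tau^2\big(\|Z\|_F^2-2\langle\Pi,Z\rangle\big)\le\sum_{j>n}\lambda_j(A)^2 .$$
By (1) and (2), $\|C-Y\|_F^2\le q_n$. □

We close this section with an extension. Suppose that the indices are partitioned into groups of size at most $b$, and that all entries of $C$ within a group must be reproduced exactly. The constraint then prescribes the diagonal blocks. The multiplier $D$ becomes a self-adjoint block diagonal matrix, and $L$ is given by the last expression in (1). We write $q_n$ for the supremum of $-V_n$ over such $D$.

**Theorem 4.3.** *Let $C\ge0$ have positive definite diagonal blocks of order at most $b$. Theorem 4.1 holds for the block constraints with $c=2b$ over $\mathbb R$ and $c=2b-1$ over $\mathbb C$.*

**Proof.** The feasible set of (8) is compact, and it is nonempty because $n+c\ge b$. The rows of a feasible $W$ in each group are independent, so the constraint gradients are independent. Tangency still gives $\operatorname{tr}\Delta=0$. Three steps of the argument change.

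In Lemma 2.1, $D$ is the block diagonal part of $F$. Replace $e_i$ by a unit eigenvector $y$ of $D$ for its least eigenvalue, supported in one group. We obtain $y^*Cy=y^*Xy=0$, again a contradiction.

In Case 2 of Theorem 4.1, take $\Gamma(t)$ block diagonal, with block $(C_{JJ}-t^2v_Jv_J^*)^{1/2}C_{JJ}^{-1/2}$ on the group $J$.

In Lemma 4.1, the condition on $H$ is that the diagonal blocks of $HB^*+BH^*$ vanish, and $S$ runs over self-adjoint block diagonal matrices. After a unitary change of coordinates in each group, the rows $b_i$ of $\widetilde B$ in that group are orthogonal. Then $\mathscr N$ is spanned by the mutually orthogonal matrices
$$e_ib_i\qquad\text{and}\qquad\omega e_ib_j+\bar\omega e_jb_i .$$
Here $i<j$ lie in one group, and $\omega=1$ over $\mathbb R$, while $\omega\in\{1,\sqrt{-1}\}$ over $\mathbb C$. After normalization, the nonzero ones contribute at most $|v_i|^2$ and $|v_i|^2+|v_j|^2$ respectively to the sum in (12). That sum is therefore at most $1+\beta(b-1)=\beta c/2$, as the proof requires. □

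**Remark.** Linear growth in $b$ is unavoidable. If some group has size $b$, every feasible matrix has rank at least $b$. Yet $q_1$ is finite, because $C$ is a convex combination of rank-one matrices.

## 5. Examples

The first example shows that at least one extra factor is needed, over both fields and for every $n$.

**Example 1.** Let $\ell\ge2$. Let $a_1,\dots,a_m\in\mathbb F^\ell$ be the unit vectors $e_i$ and $(e_i\pm e_j)/\sqrt2$ for $i<j$. Over $\mathbb C$, include also $(e_i\pm\sqrt{-1}\,e_j)/\sqrt2$. Thus $m=\ell^2$ or $2\ell^2-\ell$. The matrices $a_ia_i^*$ sum to $(m/\ell)I$ and span the self-adjoint matrices.

Let $C$ be the direct sum of the Gram matrix $(a_i^*a_j)$ and $n-1$ all-ones blocks of order $m+1$. Let $d$ equal $m-m/\ell$ on the first block and zero elsewhere. The largest eigenvalues of $C+D$ are $m+1$, taken $n-1$ times, followed by $m$, taken $\ell$ times. The maximizers of $L(\cdot,d)$ keep the all-ones blocks and have first block
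$$(\ell\,a_i^*Ma_j)_{i,j},\qquad M=zz^*,\quad\|z\|_2=1 .$$
Their convex combinations correspond to arbitrary $M\ge0$ of trace one. By the spanning property, the diagonal constraint holds only for $M=I/\ell$.

Since one convex combination satisfies this constraint, $d$ minimizes $V_n$. No maximizer satisfies it. If $p_n=q_n$, an optimal matrix would be such a maximizer, so $q_n<p_n$. Hence $c=1$ is optimal over $\mathbb C$, and the single extra factor in Theorem 4.2 cannot be removed. The only feasible convex combination has rank $n+\ell-1$. For fixed $n$, the convex relaxation thus uses a number of extra factors of order $\sqrt N$.

The second example shows that, over $\mathbb R$, the assertion about all local minimizers of (8) fails with one extra column.

**Example 2.** Let $N=3$ and $n=1$, and let $C$ have unit diagonal and off-diagonal entries $2/5$. Allow $W$ only two real columns. Here $\Phi_1(Y)=9-\|Y\|_F^2$, so up to a constant
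$$G=\sum_{i<j}(Y_{ij}-4/5)^2 .$$
Near three equally spaced unit vectors in the plane, $G$ is a sum of three terms $(\cos\theta-4/5)^2$ whose angles add up to $2\pi$. The second derivative of this function at $2\pi/3$ is $1/5>0$. By Jensen's inequality, the equally spaced configuration is a local minimizer. Its squared error is $6(9/10)^2$, whereas the all-ones matrix shows that $p_1\le6(3/5)^2$.

## 6. Conclusion

For positive semi-definite data, the simple-eigenvalue hypothesis of Zhang and Wu can be traded for a fixed number of extra factors. Their bound for rank $n$ is always met at rank $n+2$ over the real field and at rank $n+1$ over the complex field. Any local minimizer of (8) meets it, with its own multiplier as a certificate. We make no claim about the time needed to find such a minimizer.

The complex result is optimal. The real inequality $p_{n+1}\le q_n$ is proved here only under the hypotheses of Theorem 4.2. By Example 2, a general proof cannot come from arbitrary local minimizers of (8) with one extra column.

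## Appendix A. Moments of Gaussian phases

The formulas (15) are classical, and the first is used in [8]. We include a derivation. Let $z,w$ be standard complex Gaussians, jointly circular, with $\mathbb Ez\bar w=\rho\in[-1,1]$. For $l=1,2$ and $u,t>0$, Gaussian integration gives
$$\mathbb E\big[(z\bar w)^le^{-u|z|^2-t|w|^2}\big]=\frac{l!\,\rho^l}{\big((1+u)(1+t)-ut\rho^2\big)^{l+1}}=\sum_{m\ge0}\frac{(m+l)!}{m!}\,\frac{\rho^{2m+l}(ut)^m}{\big((1+u)(1+t)\big)^{m+l+1}} .$$
Now use $|z|^{-l}=\Gamma(l/2)^{-1}\int_0^\infty u^{l/2-1}e^{-u|z|^2}\,du$, and the same identity for $w$. Evaluating the two beta integrals, we obtain
$$\mathbb E\Big(\frac{z\bar w}{|z||w|}\Big)^l=\frac{l^2}{4}\sum_{m\ge0}\frac{\Gamma(m+l/2)^2}{m!\,(m+l)!}\,\rho^{2m+l}.$$
For $l=2$ this is the second formula in (15). For $l=1$ it gives
$$\gamma_m=\frac{\Gamma(m+1/2)^2}{4\,m!\,(m+1)!},$$
and setting $\rho=1$ shows that $\sum_m\gamma_m=1$. For $m\ge1$, log-convexity of $\Gamma$ gives $\Gamma(m+1/2)^2\le(m-1)!\,m!$. Hence $\gamma_m\le1/(4m(m+1))$.
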